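# The worst-case rate of restricted simplicial decomposition for convex constrained problems

Claude

*Autonomous unpublished manuscript*

Restricted simplicial decomposition for convex constrained problems (RSDCC) replaces the line search of the Topkis–Veinott method by minimization over a simplex, in order to suppress zig-zagging. We show that this does not improve the worst-case order of convergence. For convex programs with a bounded feasible region, locally Lipschitz gradients and a Slater point, the error after $k$ cycles is $O(1/k)$. In every dimension $n\ge3$ there is an open class of nondegenerate programs on which every nonterminating run that uses basic solutions of the linear subproblem has error of exact order $\mu^2/k$, where $\mu\le1$ is the box size. This holds for every starting point, number of retained columns and dropping rule. In this class some binding constraints are strongly curved, while the others and the objective are nearly flat. In a planar example the simplex even destroys the linear convergence of the line search. In contrast, a simple rule for changing the box size gives linear convergence under quadratic growth, for any number of retained columns.

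## 1. Introduction

Ventura and Hearn (1993) carried the restricted simplicial decomposition of Hearn, Lawphongpanich and Ventura (1985, 1987) over to programs with nonlinear convex constraints. Their algorithm, RSDCC, obtains a direction from a scaled form of the linear program of Topkis and Veinott (1967). It follows this direction to a new feasible point, or column, and minimizes the objective over a simplex formed from at most $r$ columns and one earlier iterate. They prove finite termination when the solution is unique, no nonlinear constraint binds there, $r$ is large enough and the box in the subproblem is small enough. For binding nonlinear constraints they expect the simplex to reduce zig-zagging, and they support this by experiments.

There is good reason for that expectation. On a polytope the Frank–Wolfe method can converge sublinearly (Canon and Cullum, 1968), but for smooth strongly convex objectives it converges linearly once the line search is replaced by minimization over the hull of the columns (Lacoste-Julien and Jaggi, 2015). Pironneau and Polak (1973) showed that the Topkis–Veinott subproblem with a line search can also converge sublinearly, and they restored a linear rate by using a quadratic subproblem. To our knowledge it has not been decided whether a simplicial master problem can do the same. The lower bound of Halbey et al. (2026) for curved sets concerns the Frank–Wolfe method without such a master. The bounds of Lan (2013) and Grimmer and Liu (2026) allow one, but their dimension grows with the number of iterations.

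This paper shows that no choice of $r$ and no rule for dropping columns can do so. Section 3 proves an $O(1/k)$ bound under Slater's condition. The main result, Theorem 4.1, gives a matching lower bound for every nonterminating run. It assumes a nondegenerate solution with fewer than $n$ binding constraints, some strongly curved and the others nearly flat, and a nearly flat objective. These conditions are open, and they are met by a projection onto the intersection of two balls in $\mathbb R^3$. When just one constraint is strongly curved, the master problem differs from the line search only finitely often (Theorem 4.2). The proof borrows from Canon and Cullum the idea of following a slack that a short step can reduce only slightly. The main work is to show that the master problem cannot keep the steps long.

Section 5 treats two neighboring cases in which the rate is linear. It also gives an example in which raising $r$ from 1 to 3 turns a linear rate into a sublinear one. Section 6 shows that the remedy lies in the subproblem, which can remain a linear program. If the box size is the square root of the previous predicted decrease, then quadratic growth and the assumptions of Section 2 give linear convergence.

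## 2. Problem formulation and the algorithm

We study the program

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_j(x)\le0,\quad j\in N_q=\{1,\dots,q\},\\
& Ax\le b,
\end{aligned}\tag{2.1}
$$

with $x\in\mathbb R^n$, feasible region $S$, solution set $X^*$ and optimal value $f^*$. Inner products are written by concatenation, norms are Euclidean, and $\mathrm H(W)$ is the convex hull of $W$. We put $s_j=-g_j$ and $e(x)=f(x)-f^*$. The following assumptions hold throughout.

**Assumption 2.1.** The function $f$ is pseudoconvex and has a locally Lipschitz gradient. Either $f$ is convex or $\nabla f$ does not vanish on $S$.

**Assumption 2.2.** Each $g_j$ is convex and has a locally Lipschitz gradient.

**Assumption 2.3.** The set $S$ is bounded and contains a point $\hat x$ with $g_j(\hat x)<0$ for all $j\in N_q$.

The algorithm below leaves open the choice of box and of retained points.

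**Algorithm.**

*Step 0.* Choose $x^0\in S$ and $\mu>0$. Set $W^0=\{x^0\}$ and $k=0$.

*Step 1 (subproblem).* Stop if $\nabla f(x^k)=0$. Otherwise choose $\mu_k\in(0,\mu]$ and a box $B_k$ with

$$[-\tfrac12\mu_k,\tfrac12\mu_k]^n\subseteq B_k\subseteq[-\tfrac32\mu_k,\tfrac32\mu_k]^n.$$

Let $(z^k,d^k)$ be a basic optimal solution of

$$
\begin{aligned}
\min\quad & z\\
\text{s.t.}\quad & \nabla f(x^k)d\le\|\nabla f(x^k)\|z,\\
& \nabla g_j(x^k)d\le s_j(x^k)+\|\nabla g_j(x^k)\|z,\quad j\in N_q,\\
& Ad\le b-Ax^k,\qquad d\in B_k.
\end{aligned}\tag{2.2}
$$

Stop if $z^k=0$. Otherwise let $\bar\alpha_k$ be the largest number in $[0,1]$ for which the column $y^k=x^k+\bar\alpha_kd^k$ lies in $S$.

*Step 2 (master problem).* Choose $W^{k+1}$ with

$$W^{k+1}\subseteq W^k\cup\{x^k,y^k\},\qquad y^k\in W^{k+1},\qquad x^k\in\mathrm H(W^{k+1}).\tag{2.3}$$

Let $x^{k+1}$ minimize $f$ over $\mathrm H(W^{k+1})$. Increase $k$ and return to Step 1.

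A run has *fixed box size* if $\mu_k=\mu$ for all $k$. For every $r$, RSDCC with basic solutions of its subproblem produces such a run, $W^k$ being its retained set before points of zero weight are purged. For $r=1$ it is the scaled Topkis–Veinott method. Condition (2.3) also allows all columns to be kept.

Members of $W^k$ are labeled by their origin. Thus $y^i\in W^l$ implies $y^i\in W^k$ for $i<k\le l$. For each $k$ we fix a representation of $x^k$ as a convex combination of $W^k$, and call the members of positive weight *active at $k$*. Write $e_k=e(x^k)$. Optimality in the master problem gives

$$a_k(p):=\nabla f(x^k)(p-x^k)\ge0\quad\text{for }p\in\mathrm H(W^k),\tag{2.4}$$

with equality if $p$ is active at $k$. If $e_{k+1}<e_k$, then $y^k$ is active at $k+1$.

## 3. Global rate of convergence

Call $P_k=-\|\nabla f(x^k)\|z^k$ the *predicted decrease*. In this section $c$ and $C$ denote positive constants that depend only on the problem and on $\mu$.

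**Lemma 3.1.** *If $x^k\notin X^*$, then the algorithm does not stop at $x^k$, and*

(i) $P_k\ge c\,e_k\min\{1,\mu_k/\operatorname{dist}(x^k,X^*)\}$,

(ii) $e_k-e_{k+1}\ge cP_k\min\{1,P_k/\mu_k^2\}$.

**Proof.** Write $x=x^k$. Let $x^*$ be a nearest solution, let $D$ be the diameter of $S$, and choose $\sigma>0$ with $g_j(\hat x)\le-\sigma$ for all $j\in N_q$. By pseudoconvexity $\nabla f(x)\ne0$ and

$$w:=\nabla f(x)(x-x^*)/\|\nabla f(x)\|\in(0,\|x-x^*\|].$$

We claim that $\|\nabla f(x)\|w\ge ce_k$. This is clear if $f$ is convex. Otherwise we use a standard argument (compare Nesterov, 2004, Section 3.2). The point $x'=x^*+w\nabla f(x)/\|\nabla f(x)\|$ satisfies $\nabla f(x)(x'-x)=0$. Hence $e_k\le f(x')-f^*\le Cw$, and $\|\nabla f\|$ is bounded away from zero on $S$.

Let $\hat d=x^*-x+\frac{w}{2D}(\hat x-x^*)$. Then $x+\hat d\in S$, $\|\hat d\|\le\frac32\|x-x^*\|$, and

$$\nabla f(x)\hat d\le-\tfrac12\|\nabla f(x)\|w,\qquad g_j(x)+\nabla g_j(x)\hat d\le g_j(x+\hat d)\le-\frac{\sigma w}{2D}.$$

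So for a small $c$ the pair $(-cw,\hat d)$ satisfies every constraint of (2.2) except possibly the box. So does $(0,0)$. Multiplying the first pair by $\min\{1,\mu_k/(3\|x-x^*\|)\}$ gives a feasible pair. This proves (i), and in particular $z^k<0$.

For (ii), let $\zeta=-z^k$, so that $\zeta\le\|d^k\|\le C\mu_k$. Convexity gives $s_j(x)+D\|\nabla g_j(x)\|\ge\sigma$. Hence $s_j(x)+\zeta\|\nabla g_j(x)\|\ge c\zeta$, which is at least a constant multiple of $P_k$. For $0\le t\le\frac12$ it follows that

$$
\begin{aligned}
g_j(x+td^k)&\le-(1-t)s_j(x)-t\zeta\|\nabla g_j(x)\|+Ct^2\mu_k^2\le-ctP_k+Ct^2\mu_k^2,\\
f(x+td^k)&\le f(x)-tP_k+Ct^2\mu_k^2.
\end{aligned}
$$

Take $t=\min\{\frac12,c'P_k/\mu_k^2\}$ with $c'$ small. Then $x+td^k$ is feasible, so it lies in $[x^k,y^k]\subseteq\mathrm H(W^{k+1})$. It lowers $f$ by at least $\frac12tP_k$. □

**Theorem 3.1.** *Every run with fixed box size satisfies $e_k\le C/k$ for $k\ge1$.*

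**Proof.** Since $S$ is bounded, Lemma 3.1 gives $e_k-e_{k+1}\ge ce_k^2$. Hence $1/e_{k+1}\ge1/e_k+c$ as long as $e_{k+1}>0$. □

## 4. Sublinear convergence

In this section the box size is fixed and $0<\mu\le1$. Let $x^*$ be a solution. We write the rows of $Ax\le b$ as $g_j(x)\le0$ with indices $j>q$, and let $I$ index all constraints that bind at $x^*$.

Multiplying $f$ or a constraint by a positive number does not change the runs with fixed box size. We assume that $\nabla f(x^*)$ and $\nabla g_j(x^*)$, $j\in I$, are nonzero and scale them to have norm one. The next assumptions involve two numbers, $\kappa>1$ and $0<\theta<1$.

**Assumption 4.1.** The function $f$ is convex, and all functions are twice continuously differentiable near $x^*$. The gradients $\nabla g_j(x^*)$, $j\in I$, are linearly independent, and the matrix they form has least singular value greater than $1/\kappa$. Moreover,

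$$\nabla f(x^*)+\sum_{j\in I}\lambda_j\nabla g_j(x^*)=0\quad\text{with }1/\kappa<\lambda_j<\kappa,$$

and $s_j(x^*)>\|\nabla g_j(x^*)\|/\kappa$ for $j\notin I$.

**Assumption 4.2.** The set $I\cap N_q$ is the disjoint union of a nonempty set $I_c$ of *curved* constraints and a set $I_f$ of *flat* constraints. For $j\in I_c$ the eigenvalues of $\nabla^2g_j(x^*)$ lie in $(1/\kappa,\kappa)$. For $j\in I_f$ we have $\|\nabla^2g_j(x^*)\|<\theta$. Also $\|\nabla^2f(x^*)\|<\theta$.

**Assumption 4.3.** $I_f\ne\emptyset$ and $|I|<n$.

Assumption 4.1 is a quantitative form of linear independence and strict complementarity. Rows of $Ax\le b$ may bind, but they are not counted in $I_f$.

In this section and in Theorem 5.1, the constants $c,C>0$ depend only on $n$ and $\kappa$, and may change from line to line. We take $\theta$ small in terms of these constants. The phrase "for small $e_k$" refers to a threshold that depends on the problem and on $\mu$. The phrase "for large $k$" refers to an infinite run, and the threshold may depend on that run.

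Translate so that $x^*=0$ and $f^*=0$, and define

$$
\begin{aligned}
h_j(x)&=-\nabla g_j(0)x, & h(x)&=\min_{j\in I_c}h_j(x),\\
u(x)&=\nabla f(0)x=\sum_{j\in I}\lambda_jh_j(x), & \ell(x)&=f(x)+\sum_{j\in I}\lambda_jg_j(x).
\end{aligned}
$$

By convexity,

$$0\le s_j\le h_j\le\kappa u\le\kappa f\quad\text{on }S,\quad j\in I.\tag{4.1}$$

Fix a ball $U$ about $0$ on which the Hessian bounds of Assumption 4.2 hold. On $U$ the eigenvalues of $\nabla^2\ell$ lie between $c$ and $C$, and

$$
\begin{aligned}
c\|x\|^2\le h_j(x)-s_j(x)&\le C\|x\|^2,\quad j\in I_c,\\
0\le h_j(x)-s_j(x)&\le\theta\|x\|^2,\quad j\in I_f,\\
0\le f(x)-u(x)&\le\theta\|x\|^2.
\end{aligned}\tag{4.2}
$$

Consequently

$$\|x\|^2\le Ch(x)\quad\text{and}\quad f(x)\le Cu(x)\qquad\text{for }x\in S\cap U.\tag{4.3}$$

Since $S$ is convex, $u$ is positive on $S\setminus\{0\}$. It is therefore bounded away from zero on the part of $S$ outside any neighborhood of $0$. In particular $X^*=\{0\}$, and $x^k\to0$ in every infinite run by Theorem 3.1.

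Put

$$\varepsilon_k=e_k/\mu,\qquad\rho_k=\|x^k\|+\varepsilon_k,\qquad v^k=d^k/\mu,\qquad\alpha_k=\mu\bar\alpha_k,$$

so that $y^k=x^k+\alpha_kv^k$. For small $e_k$ we have $\rho_k\le C\sqrt{e_k}$. Since $\|\nabla f(x^k)-\nabla f(0)\|\le\theta\|x^k\|$, we also have, for every $p$,

$$|a_k(p)-u(p)+e_k|\le2\theta\rho_k(\|p\|+\rho_k).\tag{4.4}$$

The first three lemmas describe a single cycle. We omit the index $k$ in their proofs where no confusion can arise.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, for small $e_k>0$,*

$$
\begin{aligned}
-C\rho_k\le\nabla f(x^k)v^k&\le-c\rho_k,\\
-C\rho_k\le\nabla g_j(x^k)v^k&\le s_j(x^k)/\mu,\quad j\in I,\\
\nabla g_j(x^k)v^k&\le s_j(x^k)/\mu-c\rho_k,\quad j\in I_c\cup I_f.
\end{aligned}
$$

*Moreover $\|v^k\|\le C$, and $\|v^k\|\ge c$ if $|I|<n$.*

**Proof.** Let $N$ have rows $\nabla g_j(x)$, $j\in I$, and let $N^+$ be its pseudoinverse. Let $s$ be the vector of the $s_j(x)$, $j\in I$, and let $x_T$ be the projection of $x$ on the null space of $N$. Since $Nx=-s+O(\|x\|^2)$ and $f(x)=\ell(x)+\lambda s$, we have, as $e_k\to0$,

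$$\|x-x_T\|\le C\|s\|+o(\rho),\qquad\rho\le C(\|x_T\|+\|s\|/\mu)+o(\rho).$$

For constants $\tau,\sigma\in(0,1)$ consider

$$\hat v=-\tau x_T/\|x_T\|+N^+(s/\mu-\sigma\rho\bar1),$$

where $\bar1$ is a vector of ones and the first term is omitted if $x_T=0$. By (4.1) the second term has norm at most $C\rho$. Also $N\hat v=s/\mu-\sigma\rho\bar1$. We can write $\nabla\ell(x)=Hx$, where $H$ is symmetric with eigenvalues between $c$ and $C$. Therefore

$$\nabla f(x)\hat v=\nabla\ell(x)\hat v-\lambda N\hat v\le-c\tau\|x_T\|+C\tau\|s\|-c\|s\|/\mu+C\sigma\rho+o(\rho).$$

Choose first $\tau$ and then $\sigma$ small. The right side is then at most $-\sigma\rho$. The pair $(-\frac12\mu\sigma\rho,\mu\hat v)$ is feasible in (2.2), the box and the rows outside $I$ being satisfied because $\tau$ is small. Hence $z^k\le-c\mu\rho$, which gives the upper bounds on the inner products.

The box gives $\|v\|\le C$. Thus

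$$\nabla f(x)v+\sum_{j\in I}\lambda_j\nabla g_j(x)v=\nabla\ell(x)v\ge-C\rho.$$

Each term on the left is at most $C\rho$, so each is at least $-C\rho$. In particular $z^k\to0$.

At a basic solution at least $n+1$ constraints of (2.2) are tight. If $|I|<n$, one of them is a box constraint or a row outside $I$. In either case $\|d\|\ge c\mu$. □

**Lemma 4.2.** *Let Assumptions 4.1 and 4.2 hold with $|I|<n$. For small $e_k>0$:*

(i) *$c\rho_k\le\alpha_k\le C(\rho_k+\sqrt{s_j(x^k)})$ for every $j\in I_c$. Hence $\alpha_k\le C\sqrt{e_k}$ and $\|y^k\|\le C\alpha_k$.*

(ii) *$g_j(y^k)=0$ for some $j\in I_c\cup I_f$. If this holds for some $j\in I_c$, then $h(x^k)\le C\alpha_k^2$.*

(iii) $e_k-e_{k+1}\ge c\rho_k^2$.

(iv) $-C\alpha_k\rho_k\le u(y^k)-u(x^k)\le-c\alpha_k\rho_k$.

**Proof.** Let $t\ge0$ and $x+tv\in U$. For $j\in I_c$, Lemma 4.1 gives

$$s_j(x+tv)\le s_j(x)+Ct\rho-ct^2.$$

Thus the ray leaves $S$ before it leaves $U$, and the upper bound in (i) holds. In particular $\alpha/\mu\le\frac12$, so the ray is stopped by a constraint in $I_c\cup I_f$.

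For $j\in I_c\cup I_f$, Lemma 4.1 also gives

$$s_j(x+tv)\ge(1-t/\mu)s_j(x)+ct\rho-C\theta_jt^2,\tag{4.5}$$

where $\theta_j=1$ on $I_c$ and $\theta_j=\theta$ on $I_f$. Hence $\alpha\ge c\rho$. If $g_j(y)=0$ with $j\in I_c$, then (4.5) gives $s_j(x)\le C\alpha^2$, and (4.2) completes (ii).

Next, $f(x+tv)\le e_k-ct\rho+Ct^2$. Taking $t$ to be a small multiple of $\rho$ proves (iii). Finally, $u(y)-u(x)=\alpha\nabla f(0)v$ differs from $\alpha\nabla f(x)v$ by at most $C\theta\alpha\rho$. This proves (iv). □

Assumptions 4.1–4.3 are in force for the rest of this section.

**Lemma 4.3.** *There is a linear function $\psi$, with $cu\le\psi\le Cu$ on $S$, such that for small $e_k>0$*

$$\psi(y^k)\ge(1-\alpha_k/\mu)\psi(x^k)+c\alpha_k\rho_k.\tag{4.6}$$

*For large $k$ the column $y^k$ lies on a curved constraint, and $h(x^k)\le C\alpha_k^2$.*

**Proof.** Let $j\in I_f$. Since $\|\nabla g_j(x)-\nabla g_j(0)\|\le\theta\rho$, Lemma 4.1 provides a constant $c_1$ with

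$$h_j(y)-h_j(x)\ge\alpha(2c_1\rho-s_j(x)/\mu).$$

By Lemma 4.2(iv) there is a constant $\omega\in(0,\frac14c_1]$ for which $\psi_j=h_j+\omega u$ satisfies

$$\psi_j(y)-\psi_j(x)\ge\alpha(c_1\rho-s_j(x)/\mu).$$

As $s_j\le\psi_j$ on $S$, any one of these functions can serve as $\psi$.

If $s_j(x)\le c_1\mu\rho$, then $\psi_j(y)\ge\psi_j(x)$. Otherwise $\psi_j(y)\ge\frac12s_j(x)\ge\frac12c_1e_k$. So in an infinite run, from some index $k_1$ on,

$$\psi_j(y^k)\ge\min\{\psi_j(x^k),\tfrac12c_1e_k\}.$$

None of $x^0,y^0,\dots,y^{k_1-1}$ is $0$, so $\psi_j$ has a positive minimum over these points. Also $x^k\in\mathrm H(\{x^0,y^0,\dots,y^{k-1}\})$, and $e_k$ decreases to zero. Induction shows that $\psi_j(x^k)$ is at least the smaller of that minimum and $\frac12c_1e_k$.

For large $k$ we obtain $h_j(x^k)\ge\frac14c_1e_k$, and then $s_j(x^k)\ge ce_k$ by (4.1)–(4.3). Now (4.5) gives $s_j(y^k)\ge ce_k-C\theta e_k>0$. Thus no flat constraint stops the ray, and Lemma 4.2(ii) applies. □

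We now fix four constants, all depending only on $n$ and $\kappa$. Since $\|v^k\|\ge c$, there is a $C_0$ with $\alpha_k\le C_0(\|y^k\|+\rho_k)$. Put $\beta=C_0/\mu$. Choose $C_1$ with $\|p\|\le C_1\sqrt{h(p)}$ on $S\cap U$. By Lemmas 4.2 and 4.3 there is a $C_2$ such that, for large $k$,

$$\beta C_1\sqrt{h(x^k)}\le C_2\alpha_k/\mu,\qquad\beta\|y^k\|\le C_2\alpha_k/\mu.\tag{4.7}$$

Since $\psi(x^k)\le Ce_k$, (4.6) provides an $M$ such that

$$\rho_k>M\varepsilon_k\quad\text{implies}\quad\psi(y^k)\ge(1+4C_2\alpha_k/\mu)\psi(x^k).\tag{4.8}$$

Call $k$ *quiet* if $\rho_k\le M\varepsilon_k$. Only quiet cycles produce columns with a smaller value of $\psi$ than the iterate. The next lemma restricts the simplices that can support a quiet iterate.

**Lemma 4.4.** *Let $l$ be quiet, and let $i<l$ be large.*

(i) *The iterate $x^i$ is not active at $l$.*

(ii) *If $y^i\in W^l$, then $\alpha_i\rho_i\le C(e_i-e_l)$.*

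(iii) *If $y^i$ and a member $p$ of $W^i$ are both active at $l$, then*

$$\alpha_i\le C\theta\|p\|,\qquad u(p)\le e_l+C\theta\varepsilon_l\|p\|.$$

**Proof.** We use throughout that $\rho_l\le M\varepsilon_l\le M\rho_i$ and $\rho_i\le C\alpha_i$.

If $a_l(x^i)=0$, then $e_i-e_l\le\theta\|x^i-x^l\|^2\le C\theta\rho_i^2$. For small $\theta$ this contradicts Lemma 4.2(iii), proving (i).

If $y^i\in W^l$, then (2.4), (4.4) and Lemma 4.2(iv) give

$$0\le a_l(y^i)\le u(y^i)-e_l+C\theta\alpha_i\rho_i\le e_i-e_l-(c-C\theta)\alpha_i\rho_i.$$

This proves (ii).

In (iii) we have $a_i(p)\ge0$, $a_i(y^i)\le-c\alpha_i\rho_i$ and $a_l(p)=a_l(y^i)=0$. Hence

$$c\alpha_i\rho_i\le(\nabla f(x^i)-\nabla f(x^l))(p-y^i)\le C\theta\rho_i(\|p\|+\alpha_i).$$

This gives the first inequality, and with it $\rho_l\le C\|p\|$. The second follows from (4.4). □

Call a quiet index $k$ *charged* if $y^k$ and some member of $W^k$ are both active at some later quiet index. The next lemma shows that the long steps of uncharged quiet cycles are of no use in reaching the solution.

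**Lemma 4.5.** *For every large $k_0$,*

$$c\,e_{k_0}\le\sum_{\substack{k\ge k_0\\k\text{ quiet}}}\varepsilon_k^2+\sum_{\substack{k\ge k_0\\k\text{ charged}}}\varepsilon_k\alpha_k.\tag{4.9}$$

*In particular, an infinite run has infinitely many quiet indices.*

**Proof.** For $m\ge0$ define

$$\Gamma(m)=\{p\in S:\ \psi(p)\ge m(1-\beta C_1\sqrt{h(p)})\}.$$

This set is convex, because $\sqrt h$ is concave on $S$. Call a column $y^i$ *weak* if $i\ge k_0$ and $i$ is quiet but not charged. Call the other columns $y^i$ with $i\ge k_0$, and all members of $W^{k_0}$, *strong*. We construct a nonincreasing sequence $m_k>0$, $k\ge k_0$, such that

(a) $W^k\subseteq\Gamma(m_k)$;

(b) $\psi(p)\ge m_k(1-\beta\|p\|)$ for every weak $p\in W^k$;

(c) $\psi(p)\ge m_k(1+\beta\|p\|)$ for every strong $p\in W^k$.

Since $\psi\ge0$ on $S$, these properties persist when $m_k$ is decreased. For a column in $U$, either inequality (b) or (c) implies membership in $\Gamma(m_k)$.

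Every $p\in W^{k_0}$ has $f(p)\ge e_{k_0}$. If $p\in U$ and $\beta\|p\|\le1$, then $\psi(p)\ge ce_{k_0}$ by (4.3). On the rest of $S$ the function $\psi$ is bounded away from zero. So for large $k_0$ we may start with $m_{k_0}=ce_{k_0}$.

Suppose (a)–(c) hold at $k$. Then $x^k\in\Gamma(m_k)$, so only $y^k$ needs attention. There are three cases.

*The index $k$ is not quiet.* Put $t=C_2\alpha_k/\mu$, which is at most $\frac12$. By (4.7) and (4.8),

$$\psi(y^k)\ge m_k(1-t)(1+4t)\ge m_k(1+t)\ge m_k(1+\beta\|y^k\|).$$

Take $m_{k+1}=m_k$.

*The index $k$ is quiet but not charged.* By Lemma 4.4(i), every active point is weak or strong. At most one is weak, since otherwise the later of two weak active columns would have a charged index. Write $x^k=\sum w_pp$. If $p_0$ is weak and active, then

$$w_{p_0}\|p_0\|\le\|x^k\|+\sum_{p\ne p_0}w_p\|p\|.$$

Averaging (b) and (c) therefore gives $\psi(x^k)\ge m_k(1-\beta\rho_k)$. This also holds if no active point is weak. By (4.6),

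$$\psi(y^k)\ge m_k(1-\beta\rho_k-\alpha_k/\mu).\tag{4.10}$$

Since $\alpha_k/\mu\le\beta\|y^k\|+\beta\rho_k$ and $\beta\|y^k\|\le\frac12$, property (b) holds for $y^k$ with

$$m_{k+1}=m_k(1-4\beta\rho_k).$$

*The index $k$ is charged.* Inequality (4.10) holds for the same reason. Property (c) then holds for $y^k$ with

$$m_{k+1}=m_k(1-\beta\rho_k-\alpha_k/\mu-\beta\|y^k\|).$$

This completes the construction. From $x^k\in\Gamma(m_k)$ we get $m_k\le2\psi(x^k)\le Ce_k$, so $m_k\to0$. In the three cases $m_k-m_{k+1}$ is at most $0$, $C\varepsilon_k^2$ and $C\varepsilon_k\alpha_k$, respectively. Summation proves (4.9). □

It remains to bound the second sum in (4.9). By Lemma 4.4(iii), a charged column needs a distant older partner at almost the same objective level, and progress soon makes such partners obsolete. To measure this, put $\gamma=\sqrt\theta$ and

$$R_k=\max\Big\{0,\ \max_{p\in W^k}\big[\gamma\varepsilon_k\|p\|+e_k-u(p)\big]\Big\}.\tag{4.11}$$

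For a quiet $k$, let $k^+$ be the next quiet index and put $D_k=e_k-e_{k^+}$.

**Lemma 4.6.** *For large charged $k$ we have $\varepsilon_k\alpha_k\le C\min\{R_k,D_k\}$. For large $k_0$,*

$$\sum_{\substack{k\ge k_0\\k\text{ quiet}}}\min\{R_k,D_k\}\le C\gamma e_{k_0}.\tag{4.12}$$

**Proof.** Let $k$ be charged, with $y^k$ and $p\in W^k$ active at the quiet index $l$. Then $y^k\in W^{k^+}$, so $\varepsilon_k\alpha_k\le CD_k$ by Lemma 4.4(ii). By Lemma 4.4(iii),

$$R_k\ge(\gamma-C\theta)\varepsilon_k\|p\|\ge c\,\varepsilon_k\alpha_k.$$

This proves the first statement.

For a quiet $l$ and $p\in W^l$, (2.4) and (4.4) give

$$\gamma\varepsilon_l\|p\|+e_l-u(p)\le C\gamma\varepsilon_l(\|p\|+\varepsilon_l).\tag{4.13}$$

If $\|p\|\le\mu$, the right side is at most $C\gamma e_l$. If $\|p\|>\mu$, the left side is negative once $l$ is large. Thus $R_l\le C\gamma e_l$ for large quiet $l$.

Now let $k$ be quiet and $l=k^+$. A member of $W^l\cap W^k$ contributes at most $R_k-D_k$ to the maximum defining $R_l$. Every other member of $W^l$ is some $x^i$ or $y^i$ with $k\le i<l$. By (4.13) it contributes at most $C\gamma\rho_i^2$ or $C\gamma\alpha_i\rho_i$, respectively. Both are at most $C\gamma D_k$, by Lemmas 4.2(iii) and 4.4(ii). Hence

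$$R_{k^+}\le\max\{R_k-D_k,\ C\gamma D_k\}\le R_k-\min\{R_k,D_k\}+C\gamma D_k.$$

Sum over the quiet $k\ge k_0$ and use $\sum D_k\le e_{k_0}$. □

**Theorem 4.1.** *For each $n$ and $\kappa$ there are $\theta_0,c,C>0$ with the following property. Let Assumptions 4.1–4.3 hold with $\theta=\theta_0$, and let $0<\mu\le1$. Then every infinite run with fixed box size $\mu$ satisfies*

$$c\mu^2\le\liminf_{k\to\infty}\,k\,\frac{f(x^k)-f^*}{\|\nabla f(x^*)\|}\le\limsup_{k\to\infty}\,k\,\frac{f(x^k)-f^*}{\|\nabla f(x^*)\|}\le C\mu^2,$$

*whatever the starting point and the choices in (2.3). Every run that starts sufficiently close to $x^*$, but not at $x^*$, is infinite.*

**Proof.** Lemma 4.2(iii) gives $e_k-e_{k+1}\ge c\varepsilon_k^2=ce_k^2/\mu^2$ for large $k$. This yields the upper bound. It also shows that $T_k=\sum_{i\ge k}\varepsilon_i^2$ satisfies $T_k\le Ce_k$.

By Lemma 4.6 the second sum in (4.9) is at most $C\sqrt\theta\,e_{k_0}$. For small $\theta$ it can be absorbed in the left side. Thus $T_k\ge ce_k$ for all large $k$, and

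$$T_k-T_{k+1}=e_k^2/\mu^2\le CT_k^2/\mu^2.$$

Since $T_k\to0$, this gives $1/T_{k+1}-1/T_k\le2C/\mu^2$ for large $k$. Hence $\liminf kT_k\ge c\mu^2$, and $T_k\le Ce_k$ gives the lower bound.

Finally, suppose that $e_0>0$ is small. Then (4.6) applies in every cycle and gives $\psi(y^k)\ge\frac12\psi(x^k)$. By induction $\psi$ is positive at every iterate, so no iterate equals $x^*$. □

**Corollary 4.1.** *For every $n\ge3$, Theorem 4.1 applies to a nonempty open set of programs in $\mathbb R^n$ with a strongly convex quadratic objective and two strongly convex quadratic constraints. This set does not depend on $r$ or on $\mu\in(0,1]$.*

**Proof.** Take $\kappa=2$ and $0<\eta<\theta_0$, and let

$$f(x)=\frac{x_1+x_2}{\sqrt2}+\frac\eta2\|x\|^2,\qquad g_1(x)=\frac12\|x\|^2-x_1,\qquad g_2(x)=\frac\eta2\|x\|^2-x_2.$$

All assumptions hold at $x^*=0$. The Kuhn–Tucker equations have a nonsingular Jacobian there, so the solution and multipliers vary continuously with the coefficients. The assumptions therefore persist under small perturbations. □

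If there is only one curved constraint, the retained columns are eventually not used at all.

**Theorem 4.2.** *The number $\theta_0$ in Theorem 4.1 can be chosen so that, if also $|I_c|=1$, every infinite run satisfies $x^{k+1}=y^k$ for all large $k$.*

**Proof.** Let $I_c=\{1\}$. Suppose that $k$ is large and $g_1(x^k)=0$. Then $c\rho_k\le\alpha_k\le C\rho_k$, so $f(y^k)\le f(x^k)-c\rho_k^2$. Also $g_1(y^k)=0$. For the other $j\in I$, Lemma 4.1 gives

$$g_j(y^k)-g_j(x^k)\le C\rho_k\varepsilon_k+C\theta\rho_k^2.$$

Since $\ell(x^k)\le C\rho_k^2$, there are constants $c_3\in(0,1)$ and $C_3$ with

$$\ell(y^k)\le(1-c_3)\ell(x^k)+C_3\varepsilon_k^2.\tag{4.14}$$

Choose a constant $K\ge2C_3/c_3$ such that $\ell(x^k)\le K\varepsilon_k^2$ at all large quiet indices. Consider the property

$$g_1(x^k)=0,\qquad\ell(x^k)\le K\varepsilon_k^2,\qquad R_k\le\varepsilon_k^2.\tag{4.15}$$

We first show that it holds for some arbitrarily large $k$. If $R_k>\varepsilon_k^2$ at all large quiet indices, then $\varepsilon_k^2\le C\min\{R_k,D_k\}$ at these indices. Lemma 4.6 then bounds both sums in (4.9) by $C\gamma e_{k_0}$, which is impossible. So there are arbitrarily large quiet $k$ with $R_k\le\varepsilon_k^2$.

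At such an index $y^{k-1}$ is active. Any other active point $p$ belongs to $W^{k-1}$ by Lemma 4.4(i). Lemma 4.4(iii) would then give $\|p\|\ge c\varepsilon_k/\theta$ and

$$R_k\ge(\gamma-C\theta)\varepsilon_k\|p\|>\varepsilon_k^2.$$

Hence $x^k=y^{k-1}$, and (4.15) holds.

Now assume (4.15) for a large $k$. Then $\rho_k$ and $\alpha_k$ lie between $c\varepsilon_k$ and $C\varepsilon_k$. For $p\in W^k$, (4.4) and the bound on $R_k$ give $\gamma\varepsilon_k\|p\|\le2a_k(p)+4\varepsilon_k^2$. Therefore

$$
\begin{aligned}
\nabla f(y^k)(p-y^k)&\ge a_k(p)-a_k(y^k)-C\theta\varepsilon_k(\|p\|+\varepsilon_k)\\
&\ge(1-C\gamma)a_k(p)+(c-C\gamma)\varepsilon_k^2>0.
\end{aligned}
$$

By averaging, this also holds for $p=x^k$. So $x^{k+1}=y^k$.

It follows that $e_k-e_{k+1}\le C\varepsilon_k^2$, so $\varepsilon_{k+1}/\varepsilon_k$ is close to one. Lemma 4.3 and (4.14) give the first two parts of (4.15) at $k+1$. As for $R_{k+1}$, the members of $W^k$ contribute at most $\varepsilon_k^2-(e_k-e_{k+1})$, which is at most $\varepsilon_{k+1}^2$ once $2e_k\le\mu^2$. By (4.2), the points $x^k$ and $y^k$ contribute at most $C\gamma\varepsilon_k^2\le\varepsilon_{k+1}^2$. Thus (4.15) holds at $k+1$, and induction completes the proof. □

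## 5. The role of the assumptions

The sublinear rate in Theorem 4.1 needs several binding constraints and a free tangential direction.

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold with $\theta$ sufficiently small in terms of $n$ and $\kappa$. If $|I|=1$ or $|I|=n$, then every infinite run with fixed box size $\mu\le1$ satisfies $e_{k+1}\le(1-c)e_k$ for large $k$.*

**Proof.** Let $|I|=n$. Lemma 4.1 gives $\|v^k\|\le C\rho_k$. Hence $g_j(x^k+d^k)$, for $j\in I_c\cup I_f$, and $f(x^k+d^k)-e_k$ are all at most $-c\mu\rho_k+C\mu^2\rho_k^2$. So $\bar\alpha_k=1$ for large $k$, and the claim follows from $\mu\rho_k\ge e_k$.

Let $|I|=1<n$. Then $h=u$, so $e_k\le C\alpha_k^2$ by (4.3) and Lemma 4.2(ii). Suppose that $x^{k+1}\ne y^k$. Then $x^{k+1}$ lies strictly between $y^k$ and some $p\in\mathrm H(W^k)$, and $a_{k+1}(p)=a_{k+1}(y^k)=0$. By (4.4), $u(p)$ is small, so $p\in U$. Then (4.3) and (4.4) give $\|p\|\le C\sqrt{e_k}\le C\alpha_k$. As in Lemma 4.4,

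$$c\alpha_k\rho_k\le(\nabla f(x^k)-\nabla f(x^{k+1}))(p-y^k)\le C\theta(\rho_k+\rho_{k+1})\alpha_k.$$

Thus $\rho_{k+1}\ge c\rho_k/\theta$.

Since $\rho_k\to0$, this cannot happen for all large $k$. So there are arbitrarily large $k$ for which $x^k$ lies on the binding constraint. For such a $k$ we have $e_k\le C\rho_k^2$, hence $\rho_{k+1}\le C\rho_k$, and hence $x^{k+1}=y^k$. All later iterates therefore lie on the constraint, and Lemma 4.2(iii) gives the claim. □

The flatness of the objective cannot be dropped from Theorem 5.1. Without it, retaining columns can do harm.

**Theorem 5.2.** *Apply RSDCC, with $\mu=1$ and basic solutions of the subproblem, to*

$$\min\{w+\tfrac18t^2:\ \tfrac12t^2-w\le0,\ w\le2\},$$

*starting from $(t_0,w_0)$ with $0<|t_0|\le w_0$ and $w_0$ sufficiently small. If $r=1$, then $e_{k+1}\le\frac1{10}e_k$ for large $k$. If $r\ge3$, then $e_k=\Theta(k^{-2})$.*

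**Proof.** Here $o(1)$ refers to $w_0\to0$ and is uniform in $k$. All iterates are $o(1)$. RSDCC therefore keeps its box centered at $x^0$, and the bounds on $d=(d_t,d_w)$ are $\pm1+o(1)$.

Consider an iterate $(t,w)$ with slack $s=w-\frac12t^2$. By symmetry we may take $t\ge0$. The first two rows of (2.2) read

$$\tfrac14td_t+d_w\le\nu_0z,\qquad td_t-d_w\le s+\nu_1z,$$

with $\nu_0,\nu_1=1+o(1)$. They force $d_w=o(1)$ at the optimum. So both rows are tight at a basic optimal solution, and $d_t$ is at a bound. Adding the rows shows that this is the lower bound if $t>0$. If $t=0$ we may assume so by symmetry. The ray thus points to the left, and its slope is

$$\sigma=d_w/d_t=(1+o(1))(\tfrac12s+\tfrac38t).\tag{5.1}$$

On any line of slope $\sigma$, the objective is least at the abscissa $-4\sigma$.

Let $r=1$. A step that ends at a point with positive slack multiplies $|t|$ by at least $\frac32+o(1)$. Since $t_0\ne0$, some iterate lies on the parabola. From there the ray meets the parabola again at the abscissa $2\sigma-t=-(\frac14+o(1))t$, before it reaches $-4\sigma$. All later iterates lie on the parabola, and $e_{k+1}=(\frac1{16}+o(1))e_k$.

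Let $r\ge3$. By (5.1), $x^1$ is interior to $[x^0,y^0]$, has abscissa $O(w_0)$, and lies on the same side of $t=0$ as $y^0$. So $y^0$ and $y^1$ lie on opposite branches of the parabola, at abscissae $\pm\sqrt{2w_0}+O(w_0)$. The column $y^1$ is below the line through $x^0$ and $y^0$, so $x^0$ is above the chord $[y^0,y^1]$. Hence $x^2$ minimizes $f$ on the line of this chord, and $x^0$ is purged. At $x^2$ we have $|t|\le Ks$ for an absolute constant $K\ge2$.

Suppose inductively that two columns are retained, with abscissae $-\xi<0<\eta$, that the iterate minimizes $f$ on the line through them, and that $|t|\le Ks$. Again take $t\ge0$. The line has slope $-t/4$, and

$$t=2(\xi-\eta),\qquad s=\tfrac12(\xi+t)(\eta-t),\qquad\xi,\eta=\sqrt{2s}+O(s).$$

A line of slope $\sigma$ through the iterate meets the left branch at $\sigma-\sqrt{(\sigma-t)^2+2s}$. For $\sigma=O(s)$ this expression has derivative $1+o(1)$ in $\sigma$. So the new column has abscissa $-\xi'$, where

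$$\xi-\xi'=(1+o(1))(\tfrac12s+\tfrac58t).$$

Since $r\ge3$, it is added without replacing a column. The minimizer on the new chord has

$$t'=2(\xi'-\eta)=-\tfrac14t-s+o(s),\qquad s'=(1+o(1))s,$$

so $|t'|\le Ks'$. The old left column lies above this chord. Hence this minimizer solves the master problem, the old left column is purged, and the induction continues.

Each cycle reduces $\xi+\eta$ by $\Theta((\xi+\eta)^2)$. Therefore $\xi+\eta=\Theta(1/k)$ and $e_k=s+\frac58t^2=\Theta(k^{-2})$. □

These results do not classify all problems. They leave open the case of several binding constraints of comparable curvature, and the case in which the only binding constraints besides the curved ones are rows of $Ax\le b$. In particular they do not contradict the gains that Ventura and Hearn observed on their test problems.

## 6. Linear convergence

The factor $\mu^2$ in Theorem 4.1 suggests that the box should shrink like the square root of the error. The code of Ventura and Hearn does shrink it, on a preset schedule that stops near $10^{-4}$. Adaptive boxes in sequential linear programming are classical (Madsen, 1975). Shrinking neighborhoods also underlie the linear rates of Garber and Hazan (2016) and the method of Richtárik, Gruntkowska and Li (2026), which work with the feasible set itself rather than with its linearization. The following rule needs no problem constants:

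$$\mu_0=\mu,\qquad\mu_{k+1}=\min\{\mu,\sqrt{P_k}\},\qquad B_k=[-\mu_k,\mu_k]^n.\tag{6.1}$$

Each cycle still solves one linear program, and all iterates are feasible. The assumptions of Section 4 are no longer used.

**Theorem 6.1.** *Let Assumptions 2.1–2.3 hold, and suppose that for some $K>0$ and $\delta\in[0,\frac12]$*

$$\operatorname{dist}(x,X^*)\le K\,e(x)^\delta\quad\text{for all }x\in S\setminus X^*.$$

*Use the rule (6.1), with any choices in (2.3). If $\delta=\frac12$, then $e_k\le C(1-c)^k$ with $0<c<1$. If $\delta<\frac12$, then $e_k\le Ck^{-1/(1-2\delta)}$ for $k\ge1$. The constants depend only on the problem, $\mu$, $K$ and $\delta$.*

**Proof.** Put $\eta=1-\delta$, and let $E$ be a positive upper bound for $e$ on $S$. By Lemma 3.1 there is a $c_0>0$ such that

$$P_k\ge c_0\min\{e_k,\mu_ke_k^\eta\},\qquad e_k-e_{k+1}\ge c_0P_k\min\{1,P_k/\mu_k^2\}.$$

Choose $a>0$ with $a\le c_0$, $aE^\eta\le\mu$ and $aE^{2\eta-1}\le1$. We claim that

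$$\mu_k\ge ae_k^\eta\quad\text{for all }k.\tag{6.2}$$

This holds for $k=0$. If it holds for $k$, then $P_k\ge c_0ae_k^{2\eta}\ge a^2e_{k+1}^{2\eta}$, so it holds for $k+1$.

Let $V_k=e_k+\frac12c_0\mu_k^2$. If $P_k\ge\frac12\mu_k^2$, then $e_k-e_{k+1}\ge\frac12c_0P_k\ge\frac12c_0\mu_{k+1}^2$. Otherwise $\mu_{k+1}^2\le\frac12\mu_k^2$. In both cases

$$V_k-V_{k+1}\ge\tfrac14c_0\mu_k^2.$$

Since $1/\eta\le2$ and $\mu_k\le\mu$, (6.2) gives $V_k\le C\mu_k^{1/\eta}$. Hence $V_k-V_{k+1}\ge cV_k^{2\eta}$.

For $\eta=\frac12$ this is a linear rate. For $\eta>\frac12$, convexity of $t\mapsto t^{1-2\eta}$ gives

$$V_{k+1}^{1-2\eta}\ge V_k^{1-2\eta}+c(2\eta-1),$$

and the stated bound follows by summation. □

The growth condition always holds with $\delta=0$, so the rule keeps the bound of Theorem 3.1. It holds with $\delta=\frac12$ for every strongly convex objective. By (4.1), (4.3) and compactness, it also holds with $\delta=\frac12$ for every problem covered by Theorem 4.1. On those problems no simplicial master improves the order $1/k$, whereas (6.1) gives a linear rate with a line search alone. Theorem 6.1 requires neither linear independence nor strict complementarity. We do not claim that the rule preserves finite termination when no nonlinear constraint binds.

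## References

M.D. Canon and C.D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM Journal on Control* 6 (1968) 509–516.

D. Garber and E. Hazan, "A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization," *SIAM Journal on Optimization* 26 (2016) 1493–1528.

B. Grimmer and N. Liu, "Lower bounds for linear minimization oracle methods optimizing over strongly convex sets," arXiv:2602.22608 (2026).

J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta, "Lower bounds for Frank–Wolfe on strongly convex sets," arXiv:2602.04378 (2026).

D.W. Hearn, S. Lawphongpanich and J.A. Ventura, "Finiteness in restricted simplicial decomposition," *Operations Research Letters* 4 (1985) 125–130.

D.W. Hearn, S. Lawphongpanich and J.A. Ventura, "Restricted simplicial decomposition: computation and extensions," *Mathematical Programming Study* 31 (1987) 99–118.

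S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants," *Advances in Neural Information Processing Systems* 28 (2015) 496–504.

G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550 (2013).

K. Madsen, "An algorithm for minimax solution of overdetermined systems of non-linear equations," *Journal of the Institute of Mathematics and its Applications* 16 (1975) 321–328.

Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, MA, 2004).

O. Pironneau and E. Polak, "Rate of convergence of a class of methods of feasible directions," *SIAM Journal on Numerical Analysis* 10 (1973) 161–174.

P. Richtárik, K. Gruntkowska and H. Li, "Broximal gradient descent: a projection-free sister of projected gradient descent," arXiv:2605.08850 (2026).

D.M. Topkis and A.F. Veinott, "On the convergence of some feasible direction algorithms for nonlinear programming," *SIAM Journal on Control* 5 (1967) 268–279.

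J.A. Ventura and D.W. Hearn, "Restricted simplicial decomposition for convex constrained problems," *Mathematical Programming* 59 (1993) 71–85.
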